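# Amplification of Shocks in Nonlinear Production-Consumption Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the data of a nonlinear production-consumption equilibrium (NPCE) change by a small percentage. We ask what part of the economy, measured by value, can respond with a percentage change $K$ times larger.

We answer for monotone operators with cost elasticity at most $a$ and demand elasticity at most $b$, uniformly in the number of goods and in the technology. The answer is governed by $\theta=ab$ and by the number $\nu\in\{0,1,2\}$ of market sides, supply and demand, whose operators are gradients.

For $\theta<1$ the classical contraction argument rules out large amplification. For $\theta>1$ and $\nu\ge1$ we prove that the worst-case share has exact order $K^{-s}$, where $s>2$ solves
$$\theta\Big(\max_{t\ge1}\frac{t^{s-1}-t}{1+t^s}\Big)^{\nu}=1 .$$
For $\theta=1$ and $\nu\ge1$ the share is $\exp(-\Theta(K\ln K))$. For $\theta\ge1$ and $\nu=0$ it does not tend to zero.

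Strong monotonicity is not used, either for these bounds or for existence and uniqueness of the NPCE when $\nu\geq1$.

## 1. Introduction

In Leontief's input-output model (see [11]) outputs and prices are found separately, each by applying a non-negative matrix. Therefore a one percent change in consumption moves no output by more than one percent, and a one percent change in costs moves no price by more than one percent. This is true for an economy of any size.

In the NPCE, introduced by R. Polyak [18], the two halves are coupled: costs depend on outputs, consumption on the prices of goods, and factor availability on factor prices. Polyak reduced the model to a variational inequality (VI) and solved it by projection methods, with rates governed by a Euclidean condition number. The coupling creates a feedback loop, and we ask what remains of Leontief's one percent property.

Two kinds of earlier results bear on this question. Sensitivity theory for VI gives derivatives and Euclidean estimates whose constants depend on the instance (see [4, 5, 17] and references therein). Even in suitable weights, a mean square estimate bounds the share in question only by $O(K^{-2})$. Contraction arguments, from the cobweb theorem [6] to the recent papers [1, 3], control all coordinates, but they require the loop to be a contraction in a logarithmic metric.

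We determine the exact order beyond the contraction range, where to our knowledge no sharp bound was known. Power laws have also been found in firm networks close to losing productivity (see [15]). The effect studied here is different: it occurs already for the balance matrix $\frac12I$.

Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm, and $\odot$ is the componentwise product. For a $C^1$ map $\Psi$ between open positive orthants, the elasticity matrix and the elasticity are
$$\mathcal D\Psi(z)=\Big(\frac{\partial\ln\Psi_j}{\partial\ln z_k}\Big)_{j,k},\qquad e(\Psi)=\sup_z\|\mathcal D\Psi(z)\| .$$
Thus $e(\Psi)$ is the Lipschitz constant of $\ln z\mapsto\ln\Psi(z)$. It does not depend on the units of measurement.

An *economy* consists of the following five objects.

1. A productive balance matrix $A\ge0$ of size $n\times n$, so that $(I-A)^{-1}\ge I$.
2. A technological matrix $B\ge0$ of size $m\times n$ without zero rows or columns.
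3. A monotone $C^1$ production operator $p:\mathbb R^n_{++}\to\mathbb R^n_{++}$ with $e(p)\le a$.
4. A $C^1$ consumption operator $c:\mathbb R^n_{++}\to\mathbb R^n_{++}$ such that $-c$ is monotone and $e(c)\le b$.
5. A factor operator $r$, which is a monotone bijection of $\mathbb R^m_{++}$ whose inverse $\rho=r^{-1}$ is $C^1$ with $e(\rho)\le a$.

The supply side is *potential* if $p$ and $\rho$ have symmetric Jacobians, and the demand side is potential if $c$ has. For example, separable operators are potential.

We fix a *class* of economies by choosing $a,b>0$ and the sides that are required to be potential. Let $\nu$ be the number of these sides and $\theta=ab$. The sizes $n,m$ and the matrices $A,B$ are arbitrary. The letter $C$ denotes positive constants that depend only on $a$, $b$ and $\nu$.

## 2. Amplification Function of NPCE

For positive outputs $x$, goods prices $\lambda$ and factor prices $v$, the complementarity conditions of [18] become equations. We call a positive triple $(x,\lambda,v)$ an NPCE if
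$$(I-A)^T\lambda=p(x)+B^Tv,\qquad (I-A)x=c(\lambda),\qquad Bx=r(v).\tag{2.1}$$
Introduce the total requirements matrix and the input price operator
$$G=\begin{pmatrix}(I-A)^{-1}\\ B(I-A)^{-1}\end{pmatrix},\qquad \Phi=(p,\rho).$$
With $z=(x,r(v))$ and $\pi=(p(x),v)$, system (2.1) takes the form
$$q=c(\lambda),\qquad z=Gq,\qquad \pi=\Phi(z),\qquad \lambda=G^T\pi.\tag{2.2}$$
Equivalently, $\lambda=\Pi(c(\lambda))$, where $\Pi(q)=G^T\Phi(Gq)$.

The matrix $G\ge0$ has no zero rows or columns, so the linear maps $G$ and $G^T$ have stochastic elasticity matrices. Hence $e(\Pi)\le a$. Also $\Pi$ is monotone, and it has a symmetric Jacobian if the supply side is potential.

An NPCE has $2n+m$ *markets*. These are $n$ consumption markets with prices $\lambda_i$ and quantities $q_i$, and $n+m$ input markets with prices $\pi_j$ and quantities $z_j$. By (2.2) both groups have the same total value $Z=\langle\lambda,q\rangle=\langle\pi,z\rangle$. The *shares* of the markets are
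$$w_i=\lambda_iq_i/Z,\qquad \hat w_j=\pi_jz_j/Z .$$

Two economies of the same size are *$\epsilon$-close* if, componentwise and at every point,
$$e^{-\epsilon}G\le\tilde G\le e^\epsilon G,\qquad e^{-\epsilon}\Phi\le\tilde\Phi\le e^\epsilon\Phi,\qquad e^{-\epsilon}c\le\tilde c\le e^\epsilon c .$$
Given an NPCE of each, the *displacement* of a market is the absolute change in the logarithm of its price plus the absolute change in the logarithm of its quantity.

For $K\ge1$ consider the total share, in the first economy, of the markets whose displacement exceeds $K\epsilon$. The *amplification function* $\mathcal T(K)$ is the supremum of this share over all $0<\epsilon\le1/K$, all $\epsilon$-close pairs in the class, and their NPCE.

For $s\ge2$ let
$$M_s=\max_{t\ge1}\frac{t^{s-1}-t}{1+t^s}=\max_{\tau\ge0}\frac{\sinh((1-2/s)\tau)}{\cosh\tau}.\tag{2.3}$$
This constant is known as the numerical radius of the rotation by a right angle in the real plane $\ell_s^2$ (see [13]). The second expression shows that $M_s$ is continuous and strictly increasing, with $M_2=0$ and $M_s\to1$ as $s\to\infty$. Therefore for $\theta>1$ and $\nu\ge1$ there is a unique $s>2$ with
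$$\theta M_s^\nu=1.\tag{2.4}$$

Theorems 3 and 4 below give the following behavior of $\mathcal T(K)$ for large $K$.

| | $\nu=0$ | $\nu=1,2$ |
|---|---|---|
| $\theta<1$ | $0$ | $0$ |
| $\theta=1$ | at least $1/2$ | $\exp(-\Theta(K\ln K))$ |
| $\theta>1$ | at least $1/2$ | $\Theta(K^{-s})$, with $s$ from (2.4) |

For example, the substitution $y=t-1/t$ gives $M_4=1/\sqrt8$ and $M_6=1/2$. So with both sides potential the order is $K^{-6}$ for $\theta=4$ and $K^{-4}$ for $\theta=8$. With one side potential it is $K^{-6}$ already for $\theta=2$.

## 3. Existence of NPCE

In [18] existence and uniqueness are derived from strong monotonicity. A non-negative operator cannot be strongly decreasing on the whole orthant, because $\langle c(\lambda)-c(\lambda^0),\lambda-\lambda^0\rangle\ge-\langle c(\lambda^0),\lambda\rangle$ for $\lambda\ge\lambda^0$. We therefore need a different argument.

For a positive probability vector $w$ let $\langle f,g\rangle_w=\sum_iw_if_ig_i$. A matrix $T$ is *$w$-accretive* if $\langle f,Tf\rangle_w\ge0$ for all $f$. It is *$w$-symmetric* or *$w$-skew* if the matrix $(w_iT_{ij})$ is symmetric or skew-symmetric.

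If $w$ is proportional to $z\odot\Psi(z)$, then $w_j(\mathcal D\Psi)_{jk}$ is proportional to $z_j(\partial_k\Psi_j)z_k$. So the elasticity matrix of a monotone operator is $w$-accretive for these weights, and it is $w$-symmetric if the operator is potential. In particular, at an NPCE the matrices
$$S=\mathcal D\Pi(q),\qquad E=-\mathcal Dc(\lambda)\tag{3.1}$$
are both accretive for the shares $w$, and $\mathcal D\Phi(z)$ is accretive for the shares $\hat w$.

**Lemma 1.** *If $n\times n$ matrices $S,E$ are $w$-accretive and one of them is $w$-symmetric, then $I+SE$ is invertible and $\|(I+SE)^{-1}\|\le n(1+\|S\|\|E\|)^{n-1}$.*

*Proof.* The matrix $SE$ has the same eigenvalues as the accretive matrix $S^{1/2}ES^{1/2}$ or $E^{1/2}SE^{1/2}$, according to which factor is symmetric. Their real parts are non-negative, so $|\det(I+SE)|\ge1$. Each cofactor is bounded by the product of the $\ell_1$ norms of its rows, and Cramer's rule gives the bound. ∎

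We will use Hadamard's theorem: a $C^1$ map $\mathbb R^n\to\mathbb R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism (see [16, 5.3.10]).

**Theorem 1.** *If $\theta<1$ or $\nu\ge1$, then the NPCE exists and is unique. The same holds for system (2.2) with any $G\ge0$ without zero rows or columns and any $\Phi,c$ with the monotonicity, symmetry and elasticity properties of the class.*

*Proof.* For $\theta<1$ the map $\ln\lambda\mapsto\ln\Pi(c(\lambda))$ is a contraction.

Let $\nu\ge1$. We parametrize supply by values, as is done for central paths (see [8]). The map $\ln q\mapsto\ln(q\odot\Pi(q))$ has Jacobian $I+\mathcal D\Pi(q)$. By Lemma 1 with $E=I$ and Hadamard's theorem, it is a diffeomorphism. So the equation
$$Q\odot\Pi(Q)=\lambda\odot c(\lambda)\tag{3.2}$$
defines a $C^1$ map $Q=Q(\lambda)$.

By (3.2), the matrices $S=\mathcal D\Pi(Q)$ and $E=-\mathcal Dc(\lambda)$ are accretive for the same weights at every $\lambda$. The map $\ln\lambda\mapsto\ln\lambda-\ln\Pi(Q(\lambda))$ has Jacobian
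$$I-S(I+S)^{-1}(I-E)=(I+S)^{-1}(I+SE).$$
Its inverse is uniformly bounded by Lemma 1, so the map has exactly one zero. Finally, (3.2) shows that $\lambda=\Pi(Q(\lambda))$ if and only if $\lambda=\Pi(c(\lambda))$, since either equation implies $Q(\lambda)=c(\lambda)$. ∎

## 4. Linear Response of NPCE

The bound in Lemma 1 is exponential in $n$. In this section we replace it by a dimension-free bound in the weak $L^s$ norm
$$\|f\|_{(s)}=\max_{U\ne\emptyset}\;w(U)^{1/s-1}\sum_{i\in U}w_i|f_i|,\qquad w(U)=\sum_{i\in U}w_i .$$
By Hölder's inequality $\|f\|_{(s)}\le(\sum_iw_i|f_i|^s)^{1/s}\le\|f\|$.

The result resembles higher integrability for elliptic equations (see [14]) and its sharp weak-type form for quasiconformal maps (see [2]). Testing against powers and reducing to a two-point inequality is a standard device for symmetric Markov operators (see, for example, [12]). The difficulty here is that $S$ and $E$ do not commute, have entries of both signs, and need not both be symmetric.

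In this section $x,y$ are real numbers. Let $\omega,W\ge0$ be even continuous functions, non-decreasing in $|x|$, with $\omega(x)>0$ for $x\neq0$. Put $\varphi(x)=x\omega(x)$, which is an odd increasing bijection of $\mathbb R$. We call $(\varphi,W)$ a *test pair* if
$$|\varphi(x)y-\varphi(y)x|\le W(x)+W(y)\qquad\text{for all }x,y.\tag{4.1}$$
A sum of test pairs is a test pair.

**Lemma 2.** *For $s>2$ and $\ell>0$ the following formulas define test pairs:*

1. $\omega(x)=|x|^{s-2}$, $\;W(x)=M_s|x|^s$;
2. $\omega(x)=\min(|x|,\ell)^{s-2}$, $\;W(x)=\min\{M_sx\varphi(x),\ \ell^{s-1}|x|\}$.

*Proof.* It suffices to consider $x\ge y>0$. In both cases the ratio $\omega(x)/\omega(y)$ lies in $[1,(x/y)^{s-2}]$. After division by $\omega(y)$, the inequality
$$xy(\omega(x)-\omega(y))\le M_s\big(x^2\omega(x)+y^2\omega(y)\big)$$
is affine in this ratio, and by (2.3) it holds at both ends of the interval. This proves case 1, and case 2 for $x\le\ell/M_s$.

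In case 2 with $x>\ell/M_s$, the left side vanishes for $y\ge\ell$ and is at most $\ell^{s-1}x=W(x)$ for $y<\ell$. ∎

All random vectors below take finitely many values. We write $\mathbb E_w[X]=\sum_iw_i\mathbb EX_i$, and products and functions of vectors under $\mathbb E_w$ are componentwise.

If $T$ is diagonal with entries in $[0,a]$, then $X=Tf$ satisfies $X_i\varphi(X_i)\le af_i\varphi(X_i)$. The next lemma shows that, after randomization, every symmetric accretive matrix does the same on average. The proof uses the Fitzpatrick function [7]. When $T$ is a conditional expectation, inequality (4.4) below is the weak duality of backward martingale transport (see [9, 10]).

**Lemma 3.** *Let $T$ be $w$-symmetric and $w$-accretive with $\|T\|\le a$, and let $(\varphi,W)$ be a test pair. For every vector $f$ there is a random vector $X$ with*
$$\mathbb EX=Tf,\qquad \mathbb E_w[X\varphi(X)]\le a\,\mathbb E_w[f\varphi(X)].$$

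*Proof.* Replacing $T,f$ by $T/a,af$, we may assume $a=1$. Let
$$F(x,y)=\max_{k\in\mathbb R}\{\varphi(k)(x-k)+yk\}=xy+\max_{k\in\mathbb R}(x-k)(\varphi(k)-y).$$
All maximizers lie between $x$ and $\varphi^{-1}(y)$. We have $F\ge0$ and $F\ge xy$, with $F=xy$ on the graph of $\varphi$. Put
$$\chi(x,y)=\operatorname{sgn}(\varphi(x)-y)\sqrt{F(x,y)-xy}.$$
Then $F=xy+\chi^2$. Under $(x,y)\mapsto(-x,-y)$ the function $F$ is even and $\chi$ is odd. We claim that
$$\chi(x+\alpha,y-\beta)-\chi(x,y)\ge\sqrt{\alpha\beta}\qquad\text{for }\alpha,\beta\ge0.\tag{4.2}$$

Suppose first that $\varphi(x)\ge y$, and let $k$ be a maximizer at $(x,y)$. Then $x-k\ge0$ and $\varphi(k)-y\ge0$, and both values of $\chi$ in (4.2) are non-negative. By the Cauchy–Schwarz inequality
$$\chi(x+\alpha,y-\beta)^2\ge(x-k+\alpha)(\varphi(k)-y+\beta)\ge\big(\chi(x,y)+\sqrt{\alpha\beta}\big)^2 .$$
The case $\varphi(x+\alpha)\le y-\beta$ follows by oddness. In the remaining case the segment between the two points crosses the graph of $\varphi$. We split it at the crossing and add the two inequalities. This proves (4.2).

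Take any points $(x,y)$ and $(x',y')$, with corresponding values $F,\chi$ and $F',\chi'$. From (4.2) we get $(x-x')(y-y')+(\chi-\chi')^2\ge0$. Expanding this, and repeating with $(-x',-y')$ in place of $(x',y')$, we obtain
$$|xy'+x'y+2\chi\chi'|\le F+F'.\tag{4.3}$$

Let $\psi$ be any vector, and let $F_i,\chi_i$ be the values at $(f_i,\psi_i)$. From (4.3) and the symmetry of $(w_iT_{ij})$,
$$2\langle\psi,Tf\rangle_w+2\langle\chi,T\chi\rangle_w\le\sum_{i,j}w_i|T_{ij}|(F_i+F_j)\le2\sum_iw_iF_i .$$
Since $T$ is accretive,
$$\langle\psi,Tf\rangle_w\le\sum_iw_iF(f_i,\psi_i).\tag{4.4}$$

The convex function $y\mapsto F(f_i,y)-y(Tf)_i$ is coercive, as one sees by taking $k=(Tf)_i\pm1$. Choose $\psi_i$ to be its minimizer. Then $(Tf)_i$ belongs to the subdifferential of $F(f_i,\cdot)$ at $\psi_i$. The maximizers $k$ stay in a compact set for bounded $y$, so this subdifferential is the convex hull of the maximizers at $(f_i,\psi_i)$.

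Hence there is a random variable $X_i$ with mean $(Tf)_i$, supported on at most two maximizers. For it
$$F(f_i,\psi_i)-\psi_i(Tf)_i=\mathbb E[\varphi(X_i)(f_i-X_i)],$$
and (4.4) gives $\mathbb E_w[\varphi(X)(f-X)]\ge0$. ∎

The next two lemmas do not require symmetry.

**Lemma 4.** *Let $T$ be $w$-accretive with $\|T\|\le a$, let $(\varphi,W)$ be a test pair, and let $X$ be a random vector with mean $f$. Then*
$$\mathbb E_w[\varphi(X)\,Tf]\ge-a\,\mathbb E_w[W(X)].$$

*Proof.* Consider the kernel
$$H(x,y)=xy\min\{\omega(x),\omega(y)\}+\operatorname{sgn}(xy)\min\{W(x),W(y)\}.$$
We claim that $|\varphi(x)y-H(x,y)|\le W(x)$. The difference is odd in each variable, so let $x,y>0$. For $x\le y$ it equals $-W(x)$. For $x>y$ it equals $\varphi(x)y-\varphi(y)x-W(y)$, which lies in $[-W(y),W(x)]$ by (4.1) and the monotonicity of $\omega$. Since $W(y)\le W(x)$, the claim follows.

Let $X'$ be an independent copy of $X$. Then
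$$\mathbb E_w[\varphi(X)\,Tf]=\sum_{i,j}w_iT_{ij}\,\mathbb E[\varphi(X_i)X_j']\ge\sum_{i,j}w_iT_{ij}\,\mathbb EH(X_i,X_j')-a\,\mathbb E_w[W(X)].$$
Put $g_i^\tau=\mathbb E[X_i1_{\{\omega(X_i)>\tau\}}]$ and $k_i^\tau=\mathbb E[\operatorname{sgn}(X_i)1_{\{W(X_i)>\tau\}}]$. The last sum equals
$$\int_0^\infty\big(\langle g^\tau,Tg^\tau\rangle_w+\langle k^\tau,Tk^\tau\rangle_w\big)\,d\tau\ge0 .\qquad∎$$

**Lemma 5.** *If $T$ is $w$-accretive and $s>2$, then $\|Tf\|_{(s)}\le\big(1+\frac6{s-2}\big)\|T\|\,\|f\|_{(s)}$.*

*Proof.* We may assume $\|T\|=\|f\|_{(s)}=1$. Let $|g|\le1_U$ and $|k|\le1_V$. Accretivity applied to $tk-g/t$ gives
$$\langle g,Tk\rangle_w\le t^2w(V)+t^{-2}w(U)+w(V)\qquad\text{for all }t>0 .$$
Also $\langle g,Tk\rangle_w\le w(U)$. Using the first bound when $w(V)\le w(U)$ and the second otherwise, we get $\langle g,Tk\rangle_w\le3\sqrt{w(U)w(V)}$.

Now $f=\int_0^\infty\operatorname{sgn}(f)1_{\{|f|>\tau\}}\,d\tau$ and $w(|f|>\tau)\le\tau^{-s}$. Hence for every $\ell>0$
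$$\sum_{i\in U}w_i|(Tf)_i|\le\ell\,w(U)+3\sqrt{w(U)}\int_\ell^\infty\tau^{-s/2}\,d\tau .$$
It remains to take $\ell=w(U)^{-1/s}$. ∎

**Theorem 2.** *Let $S,E$ be $w$-accretive with $\|S\|\le a$ and $\|E\|\le b$, and let at least $\nu\in\{1,2\}$ of them be $w$-symmetric. Suppose that*
$$u=Sh+\sigma,\qquad h=-Eu+\zeta,\qquad\|\sigma\|,\|\zeta\|\le1.\tag{4.5}$$

1. *If $\theta>1$ and $s$ is given by (2.4), then $\|u\|_{(s)}+\|h\|_{(s)}\le C$.*
2. *If $\theta=1$, then $\|u\|_{(s)}+\|h\|_{(s)}\le Cs/\ln s$ for every $s\ge3$.*

*Proof.* Multiply $h,\zeta,E$ by $\sqrt{a/b}$, divide $S$ by the same number, and then divide all four vectors by $\max(1,\sqrt{a/b})$. This reduces the theorem to the case $a=b=\sqrt\theta\ge1$. System (4.5) is preserved by
$$(u,h,S,E,\sigma,\zeta)\mapsto(h,-u,E,S,\zeta,-\sigma),$$
so we may also assume that $S$ is symmetric.

Put $f=Sh$. It suffices to bound $\|f\|_{(s)}$, because $u=f+\sigma$, and $h$ is then bounded by Lemma 5.

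For a test pair $(\varphi,W)$ let
$$R(x)=\theta^{-1/\nu}x\varphi(x)-W(x)-2|\varphi(x)| .$$
Let $X$ be given by Lemma 3 for $S$ and $h$, so that $\mathbb EX=f$. We show that for a suitable random vector $Y$
$$\mathbb E_w[R(X)+R(Y)]\le0.\tag{4.6}$$

If $\nu=2$, let $Y$ be given by Lemma 3 for $E$ and $u$, and take it independent of $X$. Then $u=\mathbb EX+\sigma$ and $h=-\mathbb EY+\zeta$. Therefore
$$\begin{aligned}a^{-1}\mathbb E_w[X\varphi(X)+Y\varphi(Y)]&\le\mathbb E_w[h\varphi(X)+u\varphi(Y)]\\&\le\mathbb E_w\big[X\varphi(Y)-Y\varphi(X)+|\varphi(X)|+|\varphi(Y)|\big],\end{aligned}$$
and (4.1) gives (4.6).

If $\nu=1$, we use $h=-Ef-E\sigma+\zeta$ and Lemma 4 to get
$$\mathbb E_w[X\varphi(X)]\le a\,\mathbb E_w[h\varphi(X)]\le a^2\,\mathbb E_w[W(X)]+a(a+1)\,\mathbb E_w|\varphi(X)| .$$
Dividing by $a^2=\theta$ gives (4.6) with $Y=0$.

*Part 1.* Here $\theta^{-1/\nu}=M_s$. Fix $s_0$ with $\max(2,s-1)<s_0<s$. We use the sum of the first pair of Lemma 2 with exponent $s_0$ and the second pair with exponent $s$ and level $\ell$. The second pair satisfies $|\varphi(x)|\le|x|^{s-1}$ and
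$$M_sx\varphi(x)-W(x)=\ell^{s-2}|x|\,(M_s|x|-\ell)_+\ge\ell^{s-1}(M_s|x|-\ell)_+ .$$
So for the sum
$$\begin{aligned}R(x)&\ge\ell^{s-1}(M_s|x|-\ell)_++(M_s-M_{s_0})|x|^{s_0}-2|x|^{s-1}-2|x|^{s_0-1}\\&\ge\ell^{s-1}(M_s|x|-\ell)_+-C,\end{aligned}$$
where $C$ does not depend on $\ell$. From (4.6) and Jensen's inequality,
$$\sum_iw_i(M_s|f_i|-\ell)_+\le C\ell^{1-s}\qquad\text{for all }\ell>0.$$
Hence $M_s\sum_{i\in U}w_i|f_i|\le\ell\,w(U)+C\ell^{1-s}$. Taking $\ell=w(U)^{-1/s}$ gives $\|f\|_{(s)}\le C$.

*Part 2.* We use the first pair of Lemma 2 and put $\Lambda^s=\mathbb E_w[|X|^s+|Y|^s]$. From (4.6) and Hölder's inequality, $(1-M_s)\Lambda^s\le4\Lambda^{s-1}$. Thus $\|f\|_{(s)}\le\Lambda\le4/(1-M_s)$.

The first ratio in (2.3) is at most $\min\{1/t,\ t^s/(1+t^s)\}$. Considering $t^s\ge\sqrt s$ and $t^s\le\sqrt s$ separately, we obtain
$$1-M_s\ge\min\{1-s^{-1/(2s)},\ (1+\sqrt s)^{-1}\}\ge\frac{\ln s}{Cs}.\qquad∎$$

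## 5. Upper Bounds for Finite Shocks

Under a finite shock the shares themselves change, and those of small markets may change greatly. We therefore follow each market only until its displacement reaches $K\epsilon$.

**Theorem 3.** *The amplification function satisfies the following bounds.*

1. *If $\theta<1$, then $\mathcal T(K)=0$ for $K\ge C$.*
2. *If $\theta=1$ and $\nu\ge1$, then $\mathcal T(K)\le\exp(-C^{-1}K\ln K)$ for $K\ge C$.*
3. *If $\theta>1$ and $\nu\ge1$, then $\mathcal T(K)\le CK^{-s}$ for $K\ge1$, with $s$ given by (2.4).*

*Proof.* Take two $\epsilon$-close economies with $\epsilon\le1/K$. For $0\le\tau\le1$ let $G_\tau=(1-\tau)G+\tau\tilde G$, and define $\Phi_\tau,c_\tau$ in the same way. Monotonicity and symmetry are preserved. Each row of an interpolated elasticity matrix is a convex combination of the two original rows, so the elasticity bounds are preserved as well. The logarithmic $\tau$-derivative of each non-zero component of $G_\tau,\Phi_\tau,c_\tau$ is at most $e^\epsilon-1\le2\epsilon$ in absolute value.

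By Theorem 1, system (2.2) has a unique solution for each $\tau$. At this solution $I+SE$ is invertible, by Lemma 1 or because $\theta<1$. By the implicit function theorem the solution is $C^1$ in $\tau$.

Let $u,h,\hat u,\hat h$ be the $\tau$-derivatives of $\ln\lambda,\ln q,\ln\pi,\ln z$. Differentiating (2.2), and omitting the index $\tau$, we get
$$h=-Eu+O(\epsilon),\quad\hat h=Ph+O(\epsilon),\quad\hat u=\mathcal D\Phi(z)\hat h+O(\epsilon),\quad u=P^*\hat u+O(\epsilon).\tag{5.1}$$
Each error term has maximum norm at most $2\epsilon$. The matrices $P_{ji}=G_{ji}q_i/z_j$ and $P^*_{ij}=G_{ji}\pi_j/\lambda_i$ are stochastic, and
$$\hat w_jP_{ji}=w_iP^*_{ij},\qquad S=P^*\,\mathcal D\Phi(z)\,P .$$
In particular $\|u-Sh\|\le C\epsilon$.

If $\theta<1$, then $\|u\|\le\theta\|u\|+C\epsilon$. So all four vectors have norm at most $C\epsilon$, and integration over $\tau$ proves part 1.

Let $\theta\ge1$. For $\theta>1$ take $s$ from (2.4) and put $\Gamma=1$. For $\theta=1$ take any $s\ge3$ and put $\Gamma=s/\ln s$. Theorem 2 gives $\|u\|_{(s)}+\|h\|_{(s)}\le C\Gamma\epsilon$.

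We extend this bound to the input markets. For a set $U$ of such markets let $\alpha_i=\sum_{j\in U}P^*_{ij}\in[0,1]$, so that $\sum_iw_i\alpha_i=\hat w(U)$. By concavity,
$$\sum_{j\in U}\hat w_j|(Ph)_j|\le\sum_iw_i\alpha_i|h_i|\le\|h\|_{(s)}\int_0^1w(\alpha>t)^{1-1/s}\,dt\le\|h\|_{(s)}\,\hat w(U)^{1-1/s}.$$
So $\|\hat h\|_{(s)}\le C\Gamma\epsilon$ for the weights $\hat w$. By Lemma 5 the same holds for $\hat u$.

Now index all $2n+m$ markets by $k$. Let $w_k^\tau$ be the share of market $k$ at time $\tau$, and let $\gamma_k^\tau$ be the sum of the absolute logarithmic derivatives of its price and quantity. We have shown that for every set $U$ of markets
$$\sum_{k\in U}w_k^\tau\gamma_k^\tau\le C\Gamma\epsilon\,w^\tau(U)^{1-1/s}.\tag{5.2}$$
Applying (5.2) to all consumption markets, with $s=3$ if $\theta=1$, gives $|d\ln Z/d\tau|\le C\epsilon$. So $Z$ changes along the path by a factor of at most $C$.

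Let $U$ be the set of markets whose final displacement exceeds $K\epsilon$. For $k\in U$ let $\tau_k$ be the first time at which its displacement equals $K\epsilon\le1$. Up to that time the value of market $k$ changes by a factor of at most $e$, so
$$C^{-1}w_k^0\le w_k^\tau\le Cw_k^0\qquad\text{for }\tau\le\tau_k .$$
We apply (5.2) to the sets $U_\tau=\{k\in U:\tau_k\ge\tau\}$ and obtain
$$K\epsilon\,w^0(U)\le\int_0^1\sum_{k\in U_\tau}w_k^0\gamma_k^\tau\,d\tau\le C_1\Gamma\epsilon\,w^0(U)^{1-1/s},$$
where $C_1$ depends only on $a,b,\nu$. Thus
$$w^0(U)\le(C_1\Gamma/K)^s .$$
This proves part 3.

For part 2 take $s=K\ln K/(eC_1)$. For large $K$ we have $s\ge K\ge3$, so $C_1\Gamma/K\le1/e$ and $w^0(U)\le e^{-s}$. ∎

**Remark 1.** Part 3 also bounds each market separately. A market of share $w_k$ has displacement at most $C\epsilon\,w_k^{-1/s}$, whenever this number does not exceed $1$.

## 6. Sharpness of the Bounds

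For $\nu=2$ the extremal economies have separable operators with constant elasticities. For $\nu<2$ we need monotone operators whose elasticity matrix at one point is almost skew.

**Lemma 6.** *Let $T$ be $w$-skew with $\|T\|\le1$, and let $z^0,\Psi^0$ be positive vectors with $z^0\odot\Psi^0=w$. Let $a>0$ and $0<\eta<1/2$, and choose a sign $\pm$. There is a smooth $\Psi:\mathbb R^n_{++}\to\mathbb R^n_{++}$ such that $\pm\Psi$ is monotone and*
$$\Psi(z^0)=\Psi^0,\qquad e(\Psi)\le a,\qquad\pm\mathcal D\Psi(z^0)=a\big(\eta I+(1-2\eta)T\big).$$

*Proof.* Put $\bar\Psi_j(z)=\Psi_j^0(z_j/z_j^0)^{\pm a\eta}$ and $J_{jk}=\pm a(1-2\eta)\Psi_j^0T_{jk}/z_k^0$. The matrix $J$ is skew-symmetric.

For small $\delta>0$ take a smooth $\xi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|t\xi'(t)|\le\delta$. Such a function exists because $\int_0^\delta dt/t=\infty$. With $|\cdot|$ the Euclidean norm, let
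$$\Psi(z)=\bar\Psi(z)+\xi(|z-z^0|)\,J(z-z^0).$$
Outside the ball $|z-z^0|\le\delta$ we have $\Psi=\bar\Psi$. Inside it, $\Psi=\Psi^0+O(\delta)$ and the Jacobian equals $D\bar\Psi(z^0)+\xi J+O(\delta)$. So for small $\delta$ the operator is positive, the symmetric part of $\pm D\Psi$ is positive definite, and $\|\mathcal D\Psi\|\le a(1-\eta)+O(\delta)\le a$. ∎

**Theorem 4.** *The amplification function satisfies the following bounds.*

1. *If $\theta>1$ and $\nu\ge1$, then $\mathcal T(K)\ge C^{-1}K^{-s}$ for $K\ge1$, with $s$ given by (2.4).*
2. *If $\theta=1$ and $\nu\ge1$, then $\mathcal T(K)\ge\exp(-CK\ln K)$ for $K\ge2$.*
3. *If $\theta\ge1$ and $\nu=0$, then $\mathcal T(K)\ge1/2$ for all $K\ge1$.*

*For $\nu=1$ this holds whichever side is potential.*

*Proof.* All our economies have $A=\frac12I$, depend on a small $\eta>0$, and have an NPCE with $\lambda=\mathbf 1$.

For parts 1 and 2 the goods are numbered $0,\dots,N$. We use parameters $0<\kappa<1$ and $0<d\le1$, and put
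$$\alpha=\frac1{1+\kappa},\qquad\beta=\frac\kappa{1+\kappa},\qquad D=\operatorname{diag}(d_0,\dots,d_N)=\operatorname{diag}(1,\dots,1,d).$$

*The economy for $\nu=2$.* There are factors $0,\dots,N-1$, and factor $k$ is shared by goods $k$ and $k+1$. Let $\bar B_{kk}=\kappa^{2k}$ and $\bar B_{k,k+1}=\kappa^{2k+1}$, with all other entries zero. Let $q_i^0$ and $z_k^0$ be the column and row sums of $\bar B$. Put
$$B_{ki}=\frac{\bar B_{ki}}{2q_i^0},\qquad p_i\equiv\frac\eta2,\qquad\rho_k(z)=(1-\eta)\Big(\frac{z_k}{z_k^0}\Big)^a,\qquad c_i(\lambda)=q_i^0\lambda_i^{-bd_i}.$$
Then $x=2q^0$, $\lambda=\mathbf 1$, $v=(1-\eta)\mathbf 1$ solves (2.1). As $\eta\to0$, the product $ES$ of the matrices (3.1) tends to the matrix $L$ given by
$$\begin{aligned}(Lf)_0&=\theta(\alpha f_0+\beta f_1),\\(Lf)_i&=\theta(\alpha^2f_{i-1}+2\alpha\beta f_i+\beta^2f_{i+1}),\qquad0<i<N,\\(Lf)_N&=\theta d\,(\alpha f_{N-1}+\beta f_N).\end{aligned}\tag{6.1}$$

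*The economies for $\nu=1$.* Let $w_i$ be proportional to $\kappa^i$, and let $(Tf)_i=\beta f_{i+1}-\alpha f_{i-1}$, where $f_{-1}=f_{N+1}=0$. Then $T$ is $w$-skew and $\|T\|\le1$. For a monotone $\Psi$ with $\Psi(w)=\mathbf 1$ put
$$B=\tfrac12I,\qquad p(x)=\tfrac{1-\eta}2\,\Psi(x/2),\qquad\rho_i(z)=\eta\,(z_i/w_i)^a.\tag{6.2}$$
Then $\Pi=(1-\eta)\Psi+\rho$ and $\Pi(w)=\mathbf 1$.

If the demand side must be potential, take $c_i(\lambda)=w_i\lambda_i^{-bd_i}$ and take $\Psi$ from Lemma 6. Then $ES\to\theta DT$ as $\eta\to0$.

If the supply side must be potential, take $\Psi_i(q)=(q_i/w_i)^{ad_i}$. Take $c$ from Lemma 6 with the minus sign, with $b$ in place of $a$, and with $c(\mathbf 1)=w$. Then $SE\to\theta DT$. In both cases we put $L=\theta DT$.

*The shocks.* In all three economies the share of the last good does not depend on $\eta$ and satisfies
$$w_N\ge(1-\kappa)\kappa^{\nu N}.\tag{6.3}$$
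Let $\|\zeta\|\le1$. In the first two economies multiply $c_i$ by $e^{\epsilon\zeta_i}$. In the third multiply $p_i$ and $\rho_i$ by $e^{\epsilon\zeta_i}$. Only separable operators are changed, so the new economy belongs to the class, and it is $\epsilon$-close to the old one.

At $\epsilon=0$ we have $d\ln q/d\epsilon=(I+ES)^{-1}\zeta$ in the first two economies and $d\ln\lambda/d\epsilon=(I+SE)^{-1}\zeta$ in the third. The matrix $I+L$ is invertible by Lemma 1, so these derivatives tend to $(I+L)^{-1}\zeta$ as $\eta\to0$. Given $f\neq0$, take $\zeta=(I+L)f/\|(I+L)f\|$, then a small $\eta$, and then a small $\epsilon$. We conclude that
$$|f_N|>K\|(I+L)f\|\quad\Longrightarrow\quad\mathcal T(K)\ge w_N.\tag{6.4}$$

*Part 1.* Let $t>1$ be a maximizer in (2.3) and $\kappa=t^{-s}$. Then
$$\alpha/t-\beta t=M_s,\qquad0<tM_s<\alpha .$$

For $\nu=2$ take $f_i=(-t^2)^i$ and $d=tM_s$. By (6.1), $(Lf)_i=-\theta M_s^2f_i=-f_i$ for $1\le i\le N$. Also $((I+L)f)_0=1+\theta tM_s$.

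For $\nu=1$ take $f_i=t^i$ and $d=tM_s/\alpha$. Then $(Lf)_i=-\theta M_sf_i=-f_i$ for $1\le i\le N$. Also $((I+L)f)_0=1+\theta\beta t$.

In both cases $\|(I+L)f\|\le1+\theta$ and $|f_N|=t^{\nu N}$. Let $N$ be the least integer with $t^{\nu N}>(1+\theta)K$. From (6.3) and (6.4),
$$\mathcal T(K)\ge(1-\kappa)\,t^{-s\nu N}\ge C^{-1}K^{-s}.$$

*Part 2.* Let $N=\lfloor5K\rfloor+1$, $\kappa=1/N$ and $d=1$. Take $f_i=i$ for $\nu=1$ and $f_i=(-1)^ii$ for $\nu=2$. For $i\ge1$ we have
$$|(Lf)_i-(-1)^\nu f_{i-1}|\le4\beta\|f\|\le4,\qquad|f_i+(-1)^\nu f_{i-1}|=1 .$$
Also $|((I+L)f)_0|\le1$. So $\|(I+L)f\|\le5$, while $|f_N|=N>5K$. From (6.3) and (6.4), $\mathcal T(K)\ge\frac12N^{-2N}$.

*Part 3.* Let $n=2$, $w=(\frac12,\frac12)$ and $T=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Use (6.2) with $\Psi$ from Lemma 6. Take $c$ from Lemma 6 with the minus sign, with $1/a\le b$ in place of $a$, and with $c(\mathbf 1)=w$.

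For $\eta>0$ both $S$ and $E$ have positive definite symmetric parts, so $I+SE=S(S^{-1}+E)$ is invertible. As $\eta\to0$ it tends to $I+T^2=0$.

Multiply $p$ and $\rho$ by $e^\epsilon$. By the implicit function theorem there is a branch of NPCE with $d\ln\lambda/d\epsilon=(I+SE)^{-1}\mathbf 1$ at $\epsilon=0$. The norm of this vector is at least $1/\|I+SE\|$, which exceeds $K$ for small $\eta$. So for small $\epsilon$ a market of share $1/2$ has displacement greater than $K\epsilon$. ∎

**Remark 2.** The economy for $\nu=2$ shows the mechanism. Extra demand for one good raises the price of a factor that it shares with a much smaller good. Consumption of the smaller good falls, which lowers the price of a factor shared with a still smaller good, and so on. For $\theta=4$ the maximizer $t$ is the golden ratio. Each interior link then divides the share by $t^{12}\approx322$ and multiplies the response by $-t^2\approx-2.62$.

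## 7. Concluding remarks

Up to a constant factor, Leontief's one percent property holds uniformly over technologies exactly when $ab<1$.

For $ab>1$ individual markets can amplify a shock without bound. If at least one side is potential, such markets must be small, and (2.4) gives the exact exponent.

When both sides are potential, the worst order is attained by separable operators and a technology with at most two factors per good. Symmetric cross effects in costs and demand therefore do not change the exponent.

Dropping symmetry on one side has the same effect on the exponent as replacing $ab$ by $(ab)^2$. Dropping it on both sides destroys any decay once $ab\ge1$, already for two goods.

The results concern positive operators with bounded elasticities, so factors in fixed supply are not covered. Changes of technology are measured on the total requirements $G$ rather than on $A$. The lower bounds use shocks that are small depending on $K$, and we have not determined the best constants.
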